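# A Sobolev envelope theorem for convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex vector optimization problems with finite-dimensional objective and constraint spaces and an arbitrary decision space. The right-hand side $z$ of the constraint varies in the interior of its feasible range, and the weight $\lambda$ of the objectives varies in the interior of the set of weights with finite value. No smoothness, strict convexity or nondegeneracy is assumed. We prove that, for almost every weight, the optimal outcome vector is an $H^1_{\rm loc}$ function of $z$. Minus its derivative is, almost everywhere, a weakly positive Lagrange multiplier in the sense of Dinh, Goberna, Long and López. The transpose of this operator is the weak derivative of the scalar multiplier with respect to the weight. The proof rests on an area inequality for saddle functions, with a sharp constant, which also gives mean-square Lipschitz estimates for problems with random weights and right-hand sides. The exponent 2 cannot be improved, positive operators do not suffice, and a continuous choice of multipliers along the weakly minimal set need not exist.

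**Key words.** Vector optimization, weakly positive operators, envelope theorem, saddle functions, Sobolev regularity

**AMS subject classifications.** 90C29, 90C31, 49N15, 26B25

## 1. Introduction

We consider the family of problems

$$(\mathrm{VOP}_z)\qquad \operatorname{WMin}\{F(x): x\in C,\ G(x)\leqq_S z\},$$

where $C$ is a convex subset of a real vector space $X$. The mappings $F:C\to Y=\mathbb R^m$ and $G:C\to Z=\mathbb R^p$ are convex with respect to ordering cones $K$ and $S$.

Dinh, Goberna, Long and López [6] characterized the weak solutions of such problems, under a qualification condition and in locally convex spaces, by multipliers $T\in\mathcal L(Z,Y)$. They gave two versions, one with positive operators and one with the larger class of weakly positive operators (see also [7]). The multiplier built in their proof is positive, has rank at most one, and depends on an arbitrary vector of $\operatorname{int}K$. This leaves two questions: what does an operator multiplier measure, and is the larger class ever needed for convex problems?

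For one objective the first question has a classical answer. The optimal value is convex in $z$, hence locally Lipschitz on the interior of its domain when it is finite there. Its derivative is minus the Lagrange multiplier almost everywhere, so changes of the optimal value are integrals of multipliers. This envelope theorem needs no smoothness (see [13] for general scalar versions).

With several objectives, a decision maker who minimizes $\langle\lambda,F\rangle$ obtains an outcome $y(\lambda,z)\in Y$ and a scalar multiplier $\mu(\lambda,z)$. One would like an envelope theorem for every component of $y$. Convexity in $z$, however, only controls $\langle\lambda,y\rangle$. For a given weight, the difference of two components can be any bounded function of $z$ (Example 2.4). Even for smooth convex data, solution paths can have infinite length [3].

We show that such weights are exceptional. Let $z$ range over the interior $U$ of the set of feasible right-hand sides, and $\lambda$ over the interior $\Lambda$ of the set of weights with finite value. The main result, Theorem 4.1, provides a locally **square-integrable** field of operators $T(\lambda,z)$ such that

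$$D_zy=-T,\qquad D_\lambda\mu=T^{\top}\tag{1.1}$$

in the sense of distributions on $\Lambda\times U$. Almost everywhere, $T(\lambda,z)$ is a weakly positive multiplier at $y(\lambda,z)$. Thus the change in each objective is the integral of an operator multiplier. This multiplier can fail to be positive on an open set of parameters, so the larger class of [6] is needed.

The result is quantitative. Suppose that, on a box in $\Lambda\times U$, the outcome $y_i$ stays in an interval of length $a_i$ and the multiplier $\mu_j$ in one of length $b_j$. Draw $(\lambda,z)$ from the box with independent coordinates, whose densities are bounded by $\varphi_i$ and $\psi_j$. Then

$$\mathbb E\,T_{ij}^2\le\varphi_i\,\psi_j\,a_i\,b_j .\tag{1.2}$$

The constant is sharp, and there is a similar bound for every minor of $T$ (Theorem 4.4). No curvature or conditioning of the data appears.

Earlier sensitivity results are of a different kind. Tanino [18], García-Castaño and Melguizo Padial [10], and, for linear problems, Cánovas, López, Mordukhovich and Parra [5] compute generalized derivatives of the set-valued optimal value map at a point. Operator multipliers are related to derivatives of optimal outcomes in [2, 9] under differentiability assumptions. The standard results on Lipschitz behavior of solutions use polyhedrality or second-order conditions [4]. For a twice continuously differentiable value function, (1.1) is Samuelson's reciprocity relation [17].

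Without smoothness, the theorems of Mignot [12] and Rockafellar [15] give pointwise derivatives almost everywhere. These need not recover a function: in a linear problem, $y(\cdot,z)$ has derivative zero almost everywhere and moves by jumps. The closest analytic work is that of Alberti and Ambrosio [1] on distributional derivatives and Jacobians of monotone maps. Our proof uses the same change of variables as the theory of those Jacobians, a device going back to Aleksandrov. The additional observation is that $T$ forms the skew-symmetric part of the derivative of a monotone map, so that the Jacobian controls its square.

Section 2 fixes the setting and Section 3 proves the area inequality. Section 4 contains three envelope theorems and the stability estimates, including a bound on the inverse optimal basis of a randomly perturbed linear program. Section 5 shows that the regularity obtained cannot be improved.

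## 2. Preliminaries

Throughout, $K\subset Y=\mathbb R^m$ is a closed pointed convex cone with nonempty interior, and $S\subset Z=\mathbb R^p$ is a convex cone containing $0$. Their dual cones are $K^+$ and $S^+$. The set $C\subset X$ is nonempty and convex, $F$ is $K$-convex and $G$ is $S$-convex. No topology on $X$ is needed. The set

$$D:=\{(F(x)+k,\ G(x)+s): x\in C,\ k\in K,\ s\in S\}$$

is then convex.

Let $A_z$ be the feasible set of $(\mathrm{VOP}_z)$, and put $U:=\operatorname{int}(G(C)+S)$. For $z\in U$, the problem $(\mathrm{VOP}_z)$ satisfies condition $(c_3)$ of [6]. Slater's condition implies $z\in U$. For $\lambda\in K^+$, define

$$v(\lambda,z):=\inf_{x\in A_z}\langle\lambda,F(x)\rangle=\inf\{\langle\lambda,y\rangle:(y,z)\in D\}.\tag{2.1}$$

If $x$ attains the infimum, we call $F(x)$ an *optimal outcome*; when $\lambda\neq0$, such an $x$ is a weak solution.

The function $v$ is concave in $\lambda$ and convex in $z$. If $v(\lambda,\cdot)$ is finite at one point of $U$, then it is proper and finite on all of $U$. Let $\Lambda$ be the interior of the convex cone of such weights. **We assume that $U$ and $\Lambda$ are nonempty.** If $F$ is bounded on $A_z$ for some $z\in U$, then $\Lambda=\operatorname{int}K^+$.

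A *saddle function* is a real function on a product of two open convex sets which is concave in the first variable and convex in the second. It is locally Lipschitz [14, Theorem 35.1]. In particular, the gradients

$$y(\lambda,z):=\nabla_\lambda v(\lambda,z),\qquad \mu(\lambda,z):=-\nabla_zv(\lambda,z)$$

exist almost everywhere on $\Lambda\times U$ and are locally bounded. A *box* is a product of open intervals, and $H^1=W^{1,2}$ is the usual Sobolev space.

As in [6], an operator $T\in\mathcal L(Z,Y)$ is *positive* if $T(S)\subset K$, and *weakly positive* if $T(S)\cap(-\operatorname{int}K)=\emptyset$. A weakly positive $T$ is a *weakly positive multiplier of $(\mathrm{VOP}_z)$ at $\bar y$* if

$$F(x)+T(G(x)-z)-\bar y\notin T(-S)-\operatorname{int}K,\qquad\forall x\in C.\tag{2.2}$$

For $\bar y=F(\bar x)$, this is the certificate in the optimality condition $(j)$ of [6, Section 5].

The next two lemmas are standard; for the first, compare [11].

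**Lemma 2.1.** *Let $(\lambda,z)\in\Lambda\times U$. Every optimal outcome is a supergradient of $v(\cdot,z)$ at $\lambda$. If $y(\lambda,z)$ exists, then $F(x_k)\to y(\lambda,z)$ for every minimizing sequence $(x_k)$ in (2.1). In that case $\langle\lambda,y(\lambda,z)\rangle=v(\lambda,z)$, and $y(\lambda,z)$ is the only possible optimal outcome.*

*Proof.* Let $x\in A_z$ and $\epsilon:=\langle\lambda,F(x)\rangle-v(\lambda,z)$. Whenever $\lambda+rd\in\Lambda$,

$$r\langle d,F(x)\rangle\ge v(\lambda+rd,z)-v(\lambda,z)-\epsilon .$$

The case $\epsilon=0$ gives the first assertion. For the second, take $x=x_k$, let $k\to\infty$, and then let $r\downarrow0$. We obtain $\liminf_k\langle d,F(x_k)\rangle\ge\langle d,y(\lambda,z)\rangle$. Apply this to $d$ and $-d$. ∎

**Lemma 2.2.** *Let $\lambda\in K^+\setminus\{0\}$ be such that $v(\lambda,\cdot)$ is finite on $U$, and let $z\in U$.*

*(i) A vector $-\bar\mu$ is a subgradient of $v(\lambda,\cdot)$ at $z$ if and only if $\bar\mu$ is a scalar multiplier, that is,*

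$$\langle\lambda,F(x)\rangle+\langle\bar\mu,G(x)+s-z\rangle\ge v(\lambda,z),\qquad\forall x\in C,\ s\in S.\tag{2.3}$$

*(ii) If (2.3) holds, $\langle\lambda,\bar y\rangle=v(\lambda,z)$ and $T^\top\lambda=\bar\mu$, then $T$ is a weakly positive multiplier of $(\mathrm{VOP}_z)$ at $\bar y$.*

*Proof.* (i) Putting $z'=G(x)+s$, we see that (2.3) says $v(\lambda,z')+\langle\bar\mu,z'-z\rangle\ge v(\lambda,z)$ for all $z'$.

(ii) Inequality (2.3) forces $\bar\mu\in S^+$. Hence $\langle\lambda,\cdot\rangle$ is nonnegative on $T(S)$. By (2.3), it is also nonnegative at every point $F(x)+T(G(x)+s-z)-\bar y$. Since it is negative on $-\operatorname{int}K$, both requirements follow. ∎

**Example 2.3.** Let $C=K=S=\mathbb R^2_+$, $F(x)=-x$ and $G(x)=(2x_1+x_2,\ x_1+2x_2)$. Then $\Lambda=U=\operatorname{int}\mathbb R_+^2$. When $\lambda_1/\lambda_2$ and $z_1/z_2$ belong to $(1/2,2)$, both constraints are active and

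$$y(\lambda,z)=-T_0z,\qquad\mu(\lambda,z)=T_0^\top\lambda,\qquad T_0=\frac13\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

The operator $T_0$ is weakly positive but not positive. Relaxing a constraint makes one objective worse, which is the Rybczynski effect [16].

**Example 2.4.** Let $g:[0,1]\to\mathbb R$ be any bounded function. Take $K=\mathbb R^2_+$, $S=\mathbb R_+$, and

$$C=\operatorname{conv}\{(g(\tau),\tau,(1-\tau)^2):0\le\tau\le1\},\quad F(x)=(x_3+x_1,\ x_3-x_1),\quad G(x)=x_2 .$$

Let $\lambda=(1,1)\in\Lambda$ and $0<z<1$. By strict convexity of $(1-\tau)^2$, the only minimizer in (2.1) is $(g(z),z,(1-z)^2)$. The two components of the optimal outcome differ by $2g(z)$.

## 3. Estimating the mixed derivatives of saddle functions

In this section $v$ is an arbitrary saddle function on $\Lambda\times U\subset\mathbb R^m\times\mathbb R^p$. We denote by

$$B:=\big(\partial^2v/\partial\lambda_i\,\partial z_j\big)_{i,j}$$

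its $m\times p$ matrix of mixed distributional derivatives.

**Lemma 3.1.** *Let $v$ be a $C^2$ saddle function on a bounded box $R\subset\mathbb R^k\times\mathbb R^k$. Suppose that $\partial v/\partial\lambda_i$ takes values in an interval of length $a_i$, and $\partial v/\partial z_j$ in one of length $b_j$. Then*

$$\int_R(\det B)^2\,d\lambda\,dz\le\prod_{i=1}^ka_i\prod_{j=1}^kb_j .$$

*Proof.* For $\epsilon>0$, put $\Phi(\lambda,z):=(-\nabla_\lambda v+\epsilon\lambda,\ \nabla_zv+\epsilon z)$. Then

$$D\Phi=\begin{pmatrix}P&-B\\B^\top&Q\end{pmatrix},\qquad P=\epsilon\,\mathrm{Id}-D^2_{\lambda\lambda}v,\qquad Q=\epsilon\,\mathrm{Id}+D^2_{zz}v .$$

The symmetric part of $D\Phi$ is $\operatorname{diag}(P,Q)\succeq\epsilon\,\mathrm{Id}$. Integration along segments shows that $\Phi$ is strongly monotone, hence injective. Moreover,

$$\det D\Phi=\det P\,\det(Q+B^\top P^{-1}B)\ge\det P\,\det(B^\top P^{-1}B)=(\det B)^2 .$$

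With $d:=\operatorname{diam}R$, the change of variables formula yields

$$\int_R(\det B)^2\le\operatorname{vol}\Phi(R)\le\prod_i(a_i+\epsilon d)\prod_j(b_j+\epsilon d).$$

Let $\epsilon\downarrow0$. ∎

**Theorem 3.2 (Area inequality).** *Let $v$ be a saddle function on $\Lambda\times U$.*

*(i) $B\in L^2_{\rm loc}(\Lambda\times U)$. For almost every $\lambda$, the map $\nabla_\lambda v(\lambda,\cdot)$ is in $H^1_{\rm loc}(U)$, with derivative $B(\lambda,\cdot)$. For almost every $z$, the map $\nabla_zv(\cdot,z)$ is in $H^1_{\rm loc}(\Lambda)$, with derivative $B(\cdot,z)^\top$.*

*(ii) Let $R\subset\Lambda\times U$ be a box. Suppose that, almost everywhere on $R$, each $\partial v/\partial\lambda_i$ lies in a closed interval of length $a_i$ and each $\partial v/\partial z_j$ in one of length $b_j$. Let $(\lambda,z)$ be a random point of $R$ with independent coordinates, where $\lambda_i$ has density at most $\varphi_i$ and $z_j$ has density at most $\psi_j$. Then every square submatrix $B_{IJ}$ satisfies*

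$$\mathbb E\,(\det B_{IJ})^2\le\prod_{i\in I}\varphi_ia_i\ \prod_{j\in J}\psi_jb_j .\tag{3.1}$$

*Proof.* • Take the data of (ii), and a bounded box $R'$ with closure in $R$. Let $v_\delta:=v*\eta_\delta$, where $\eta_\delta\ge0$ is a standard mollifier, and let $B_\delta$ be its matrix of mixed derivatives. For small $\delta$, the function $v_\delta$ is a smooth saddle function on $R'$, being an average of translates of $v$. Its first derivatives lie in the same intervals as those of $v$.

Fix the coordinates outside $I$ and $J$, and apply Lemma 3.1 in the remaining ones. Their joint density is at most $\prod_I\varphi_i\prod_J\psi_j$. Averaging over the fixed coordinates gives

$$\mathbb E\big[\mathbf 1_{R'}\,(\det(B_\delta)_{IJ})^2\big]\le\prod_{i\in I}\varphi_ia_i\ \prod_{j\in J}\psi_jb_j .\tag{3.2}$$

• Every point of $\Lambda\times U$ lies in a bounded box $R$ on which $v$ is Lipschitz. Apply (3.2) with the uniform distribution on $R$ and $|I|=|J|=1$. It shows that $(B_\delta)$ is bounded in $L^2(R')$. Since $B_\delta\to B$ as distributions, we get $B\in L^2(R')$.

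By the definition of $B$, for all test functions $\alpha$ on $\Lambda$ and $\beta$ on $U$,

$$\int_\Lambda\alpha(\lambda)\int_U\Big(\frac{\partial v}{\partial\lambda_i}\,\frac{\partial\beta}{\partial z_j}+B_{ij}\,\beta\Big)\,dz\,d\lambda=0 .$$

So the inner integral vanishes for almost every $\lambda$. Let $\beta$ run through a countable family that is $C^1$-dense among the test functions supported in each member of a compact exhaustion of $U$. Together with Fubini's theorem, this proves the assertion on $\nabla_\lambda v(\lambda,\cdot)$. The other assertion of (i) is symmetric.

• Now $B_\delta=B*\eta_\delta\to B$ almost everywhere. Apply Fatou's lemma to (3.2), and let $R'$ increase to $R$. This gives (3.1). ∎

For a single convex variable, no exceptional values of that variable remain.

**Theorem 3.3 (One-parameter regularity).** *Let $v$ be a saddle function on $\Lambda\times\Theta$, where $\Theta\subset\mathbb R$ is an open interval. For almost every $\lambda\in\Lambda$, the gradient $\nabla_\lambda v(\lambda,t)$ exists for every $t\in\Theta$, and is a locally absolutely continuous function of $t$ with derivative in $L^2_{\rm loc}(\Theta)$.*

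*Proof.* It suffices to work on a bounded open interval $\Theta'$ with closure in $\Theta$. Fix $t_0\in\Theta'$ and an index $i$, and put

$$\Delta_r(\lambda):=\frac{v(\lambda+re_i,\cdot)-v(\lambda,\cdot)}{r}\in H^1(\Theta').$$

We claim that $\Delta_r(\lambda)$ converges in $H^1(\Theta')$ as $r\to0$, for almost every $\lambda$.

• Let $m=1$. For all admissible $\lambda$, $r$ and $t$,

$$\Delta_r(\lambda)(t)=\Delta_r(\lambda)(t_0)+\int_{t_0}^t\Big(\frac1r\int_\lambda^{\lambda+r}B(\sigma,\tau)\,d\sigma\Big)d\tau .$$

Indeed, this holds for $v_\delta$, while $v_\delta\to v$ locally uniformly and $B_\delta\to B$ in $L^2_{\rm loc}$.

The first term converges for almost every $\lambda$, because $v(\cdot,t_0)$ is concave. By Theorem 3.2, the map $\sigma\mapsto B(\sigma,\cdot)$ is locally Bochner integrable with values in $L^2(\Theta')$. At its Lebesgue points, the expression in parentheses converges in $L^2(\Theta')$. The claim follows.

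• Let $m$ be arbitrary. The $H^1$ norm is lower semicontinuous under uniform convergence. Hence $\lambda\mapsto\|\Delta_r(\lambda)-\Delta_{r'}(\lambda)\|_{H^1}$ is lower semicontinuous, and so is its supremum over $0<|r|,|r'|<1/n$, where defined. Therefore the set where the Cauchy criterion fails is Borel. By the first case, it meets each line parallel to $e_i$ in a null set. So it is null, and the claim is proved.

• Convergence in $H^1(\Theta')$ implies uniform convergence. Thus, for almost every $\lambda$, all partial derivatives $\partial v/\partial\lambda_i(\lambda,t)$ exist for every $t\in\Theta'$ and have the required regularity in $t$. Finally, a concave function is differentiable wherever all its partial derivatives exist [14, Theorem 25.2]. ∎

## 4. Envelope theorems for vector optimization problems

We return to the setting of Section 2, with $v$ given by (2.1), and define $T:=-B$. Lemmas 2.1 and 2.2 identify $y$ with the (limiting) optimal outcome and $\mu$ with the unique scalar multiplier, wherever these gradients exist.

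**Theorem 4.1 (1st envelope theorem).** *Under the assumptions of Section 2, the entries and all the minors of $T$ belong to $L^2_{\rm loc}(\Lambda\times U)$, and the following statements hold.*

*(i) For almost every $\lambda\in\Lambda$, one has $y(\lambda,\cdot)\in H^1_{\rm loc}(U)$ and $D_zy=-T$.*

*(ii) For almost every $z\in U$, one has $\mu(\cdot,z)\in H^1_{\rm loc}(\Lambda)$ and $D_\lambda\mu=T^\top$.*

*(iii) For almost every $(\lambda,z)$, one has $T(\lambda,z)^\top\lambda=\mu(\lambda,z)$, and $T(\lambda,z)$ is a weakly positive multiplier of $(\mathrm{VOP}_z)$ at $y(\lambda,z)$.*

*(iv) For each $h\in Z$ and almost every $(\lambda,z)\in\Lambda\times U$ with $z+h\in U$,*

$$y(\lambda,z+h)-y(\lambda,z)=-\int_0^1T(\lambda,z+th)\,h\,dt.\tag{4.1}$$

*Proof.* The integrability of the minors follows from (3.1) for uniform distributions on small boxes. Statements (i) and (ii) are Theorem 3.2(i).

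For almost every $\lambda$, Lemma 2.1 gives $v(\lambda,\cdot)=\langle\lambda,y(\lambda,\cdot)\rangle$ almost everywhere on $U$. Taking weak derivatives and using (i), we get $\mu=T^\top\lambda$. Lemma 2.2 now yields (iii).

Identity (4.1) holds for the derivatives of $v_\delta$ in place of those of $v$. As $\delta\downarrow0$, both sides converge in $L^1_{\rm loc}$ on $\Lambda\times(U\cap(U-h))$. This proves (iv). ∎

Statement (i) determines $T$ almost everywhere. In Example 2.3 it equals $T_0$ on an open set. So "weakly positive" cannot be replaced by "positive", and operators of rank one do not suffice. Example 2.4 shows that "almost every $\lambda$" cannot be replaced by "every $\lambda$".

The next result applies to each prescribed segment, although a segment is usually a null set.

**Theorem 4.2 (2nd envelope theorem).** *Assume the setting of Section 2.*

*(i) Let $z_0,z_1\in U$ and $z_t:=(1-t)z_0+tz_1$. For almost every $\lambda\in\Lambda$, the outcome $y(\lambda,z_t)$ exists for every $t\in[0,1]$, and is absolutely continuous in $t$ with square-integrable derivative.*

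*(ii) Let $\lambda^0,\lambda^1\in\Lambda$ and $\lambda^t:=(1-t)\lambda^0+t\lambda^1$. For almost every $z\in U$, the scalar multiplier for $(\lambda^t,z)$ is unique for every $t\in[0,1]$, and is absolutely continuous in $t$ with square-integrable derivative.*

*In particular, these paths have finite length and are Hölder continuous with exponent $1/2$.*

*Proof.* Let $t$ range over a slightly larger open interval. Apply Theorem 3.3 to the saddle functions $(\lambda,t)\mapsto v(\lambda,z_t)$ and $(z,t)\mapsto-v(\lambda^t,z)$, and use Lemma 2.2(i). The last assertion follows from the Cauchy–Schwarz inequality. ∎

The Farkas lemmas of [6] are stable under perturbations $F-L$ with $L\in\mathcal L(X,Y)$. These perturbations let us prescribe the weight, even on the boundary of $K^+$, and obtain regularity in the decision space.

**Theorem 4.3 (3rd envelope theorem).** *Assume in addition that $X=\mathbb R^n$, $C$ is compact, $S$ is closed, $G$ is continuous and $F$ is Lipschitz on $C$. Fix $\lambda\in K^+\setminus\{0\}$. For almost every $L\in\mathcal L(X,Y)$, the following statements hold.*

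*(i) For almost every $z\in U$, the function $\langle\lambda,F-L\rangle$ has a unique minimizer $x(z)$ on $A_z$, and $x(\cdot)\in H^1_{\rm loc}(U)$.*

*(ii) The map $\bar y(z):=(F-L)(x(z))$ is in $H^1_{\rm loc}(U)$. For almost every $z$, the operator $-D\bar y(z)$ is a weakly positive multiplier at $\bar y(z)$ of the problem with objective $F-L$.*

*Proof.* The function

$$w(c,z):=\min_{x\in A_z}\big[\langle\lambda,F(x)\rangle+\langle c,x\rangle\big]$$

is a saddle function on $\mathbb R^n\times U$. Every minimizer is a supergradient of $w(\cdot,z)$ at $c$, so it equals $\nabla_cw(c,z)$ when this gradient exists. Theorem 3.2(i) gives the conclusion of (i) for almost every $c$. The linear map $L\mapsto c=-L^\top\lambda$ is onto, so (i) holds for almost every $L$.

Extend $F$ to a Lipschitz map on $\mathbb R^n$. Composition with a Lipschitz map preserves $H^1_{\rm loc}$, so $\bar y\in H^1_{\rm loc}(U)$. Differentiate the identity $\langle\lambda,\bar y(z)\rangle=w(c,z)$ weakly, and apply Lemma 2.2 to $F-L$. ∎

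We now turn to explicit estimates. The second one involves only the data.

**Theorem 4.4 (Mean-square stability).** *In the setting of Section 2, let $(\lambda,z)$ be a random point of a box $R\subset\Lambda\times U$ with independent coordinates. Let $\lambda_i$ have density at most $\varphi_i$, and $z_j$ density at most $\psi_j$.*

*(i) Suppose that, almost everywhere on $R$, each $y_i$ lies in an interval of length $a_i$ and each $\mu_j$ in one of length $b_j$. Then, whenever $|I|=|J|$,*

$$\mathbb E\,(\det T_{IJ})^2\le\prod_{i\in I}\varphi_ia_i\ \prod_{j\in J}\psi_jb_j .$$

*(ii) Suppose that $K=\mathbb R^m_+$, $S=\mathbb R^p_+$, $F(C)\subset[0,1]^m$, $\varphi_i=\varphi$, $\psi_j=\psi$, and*

$$R=(0,1)^m\times\prod_j\big(G_j(x_0)+\delta,\infty\big)$$

*for some $x_0\in C$ and $\delta>0$. Then $\mathbb E\,T_{ij}^2\le m\varphi\psi/\delta$. Moreover, for each $h\in Z$ such that $(\lambda,z+h)\in R$ almost surely,*

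$$\mathbb E\,|y_i(\lambda,z+h)-y_i(\lambda,z)|^2\le\frac{m\varphi\psi}{\delta}\,\|h\|_1^2 .\tag{4.2}$$

*Proof.* Statement (i) is (3.1).

In (ii), Lemma 2.1 gives $y_i\in[0,1]$. Also $\mu\ge0$, and (2.3) with $x=x_0$, $s=0$ gives

$$\delta\sum_j\mu_j\le\langle\lambda,F(x_0)\rangle-v(\lambda,z)\le m.$$

So (i) applies with $a_i=1$ and $b_j=m/\delta$. It applies equally to the random point $(\lambda,z+th)$, for $0\le t\le1$. Inequality (4.2) follows from (4.1) and Minkowski's inequality. ∎

Equality holds in (i) for $I=J$ when $C=\mathbb R^m$, $K=S=\mathbb R^m_+$, $F(x)=-x$, $G(x)=x$, and $(\lambda,z)$ is uniform on the unit box.

The factor $m$ in (ii) is also needed. Take $C=[0,1]^m$, $F(x)=x$ and $G(x)=1-\frac1m\sum_ix_i$, with $(\lambda,z)$ uniform on $(0,1)^m\times(1/2,1)$. Almost surely the solution has exactly one fractional coordinate, which moves with speed $m$. By symmetry $\mathbb E\,T_{i1}^2=m$, while the bound with $x_0=(1,\dots,1)$ and $\delta=1/2$ is $4m$.

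We close this section with an application to linear programming. Smoothed analysis of condition numbers, as in [8], perturbs the constraint matrix. Here the matrix is fixed and may have square submatrices that are arbitrarily close to singular.

**Corollary 4.5.** *Let $M$ be any real $p\times n$ matrix, $x_0\in[0,1]^n$ and $\delta>0$. Let $c_i\in(-1,1)$ and $z_j>(Mx_0)_j+\delta$ be independent random variables, with densities at most $\varphi$ and $\psi$, respectively. Almost surely, the program*

$$\min\{\langle c,x\rangle: x\in[0,1]^n,\ Mx\le z\}$$

*has a unique solution, and the submatrix $M_{JI}$ formed by the active rows and the fractional coordinates is square and invertible (possibly empty). The Frobenius norm of its inverse satisfies*

$$\mathbb E\,\|M_{JI}^{-1}\|_F^2\le n^2p\,\varphi\psi/\delta .$$

*Proof.* A linear dependence among active constraints must involve a row of $M$, and so imposes a nontrivial affine equation on $z$. Hence, for $z$ outside finitely many hyperplanes, each vertex has exactly $n$ active constraints, which are independent. For $c$ outside finitely many hyperplanes, all $n$ multipliers at an optimal vertex are nonzero. At such $(c,z)$ the solution is unique, $M_{JI}$ is invertible, and the same constraints remain active nearby.

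The value is a saddle function of $(c,z)$, whose gradient in $c$ is the solution. Thus, almost everywhere, its matrix $B$ consists of the block $M_{JI}^{-1}$ and zeros. As in the preceding proof, the multipliers of the rows of $M$ lie in $[0,n/\delta]$. Apply (3.1) with $a_i=1$ and $b_j=n/\delta$ to each of the $np$ entries, and add. ∎

## 5. Limits to the regularity of multipliers

We first show that no integrability beyond $L^2$ holds in general, even with two variables, two objectives and one constraint.

**Lemma 5.1.** *There is $c_0>0$ such that, for each integer $N\ge8$, some $u\in C^\infty(\mathbb R^2)$ has the following properties.*

*(i) $|u|,|u_s|,|u_t|\le c_0$, $u_{ss}\le c_0$ and $u_{tt}\ge-c_0$.*

*(ii) For each $s\in\mathbb R$ there is an integer $q$ such that $u_{st}(s,t)=N$ whenever $\operatorname{dist}(t,q+N\mathbb Z)\le1/N$.*

*Proof.* Take $\theta\in C_c^\infty(\mathbb R^2)$ equal to $st$ near $[-1,1]^2$. For a large constant $A$,

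$$k(s,t):=\theta(s,t)+A\big(\sqrt{1+t^2}-\sqrt{1+s^2}\big)$$

is a saddle function with bounded gradient, and $k(0,0)=0$. Put $\kappa(s,t):=k(Ns,Nt)/N$. This is a saddle function, and $\kappa$ and $\nabla\kappa$ are bounded on $[-1,1]^2$ independently of $N$. Also $\kappa_{st}=N$ on $[-1/N,1/N]^2$.

Fix a smooth $\chi\ge0$, supported in $(-\frac12,\frac12)^2$ and equal to $1$ on $[-\frac14,\frac14]^2$. Since $\chi\kappa_{ss}\le0\le\chi\kappa_{tt}$, the product rule shows that $\chi\kappa$ satisfies (i) with $c_0$ independent of $N$.

Let $u$ be the sum of the translates of $\chi\kappa$ centered at the points $(a+b/N,\ b)$, for $a,b\in\mathbb Z$. Their supports are disjoint, so (i) holds. Given $s$, let $q$ be an integer nearest to $Ns$. Then $(q/N,b)$ is a center for every $b\in q+N\mathbb Z$, which gives (ii). ∎

**Theorem 5.2 (Sharpness of the exponent).** *Let $\Psi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $\Psi(r)/r^2\to\infty$ as $r\to\infty$. There is a problem as in Section 2, with $C\subset\mathbb R^2$ compact, $F$ continuous, $G$ linear, $K=\mathbb R^2_+$, $S=\mathbb R_+$ and $U=(0,\infty)$, which has the following properties. Write $\lambda^s:=(s,1-s)$, and let $\Theta\subset(0,1)$ be any nondegenerate compact interval.*

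*(i) For every $s\in(0,1)$, there is no absolutely continuous selection $z\mapsto\eta(z)$ of optimal outcomes for $(\lambda^s,z)$ on $\Theta$ with $\int_\Theta\Psi(|\eta'|)<\infty$.*

*(ii) For every $z\in(0,1)$, there is no absolutely continuous selection $s\mapsto\nu(s)$ of scalar multipliers for $(\lambda^s,z)$ on $\Theta$ with $\int_\Theta\Psi(|\nu'|)<\infty$.*

*Proof.* Put $\Psi_0(r):=\Psi(r/2)$. Let $\mathcal S$ be the set of functions $\omega(s,t)$ on $[0,1]^2$ which are concave in $s$, convex in $t$, and 1-Lipschitz in each variable. It is complete in the uniform metric.

Let $I,J\subset(0,1)$ be nondegenerate compact intervals with rational endpoints, and let $n\in\mathbb N$. Let $\mathcal A=\mathcal A(I,J,n)$ consist of those $\omega\in\mathcal S$ for which there are $s\in I$ and an absolutely continuous $g:J\to\mathbb R$ such that

$$g(t)\text{ is a supergradient of }\omega(\cdot,t)\text{ at }s\text{ for all }t\in J,\qquad\int_J\Psi_0(|g'|)\le n.$$

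• *The set $\mathcal A$ is closed.* Let $\omega_k\to\omega$, with witnesses $(s_k,g_k)$. Then $|g_k|\le1$, and $(g_k')$ is bounded in $L^2(J)$. Along a subsequence, $s_k\to s$ and $g_k\to g$ uniformly and weakly in $H^1$. The supergradient inequalities pass to the limit, and the convex integral functional is weakly lower semicontinuous. So $\omega\in\mathcal A$.

• *The set $\mathcal A$ has empty interior.* Given $\omega\in\mathcal S$, compose it with a slight contraction of the square towards its center and mollify. Then multiply by $1-2\gamma$ and add $\gamma(t^2-s^2)/2$, for small $\gamma>0$. We obtain a smooth $\omega^0$, as close to $\omega$ as desired, with

$$|\omega^0_s|,|\omega^0_t|\le1-\gamma,\qquad\omega^0_{ss}\le-\gamma,\qquad\omega^0_{tt}\ge\gamma .$$

Put $\epsilon:=\gamma/c_0$, and choose $N\ge8$ so large that

$$\epsilon N/2\ge\max|\omega^0_{st}|,\qquad|J|\,\Psi_0(\epsilon N/2)/N^2>n .$$

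With $u$ from Lemma 5.1 and $0<\ell\le|J|/(2N)$, define

$$\omega^1(s,t):=\omega^0(s,t)+\epsilon\ell^2u(s/\ell,t/\ell).$$

By Lemma 5.1(i), $\omega^1\in\mathcal S$ and $\|\omega^1-\omega^0\|_\infty\le\gamma\ell^2$.

Fix any $s$. By Lemma 5.1(ii), each interval of length $\ell N$ in $J$ contains a set of measure $2\ell/N$ on which $\omega^1_{st}(s,\cdot)\ge\epsilon N/2$. There are at least $|J|/(2\ell N)$ nonoverlapping such intervals. Hence

$$\int_J\Psi_0(|\omega^1_{st}(s,t)|)\,dt\ge\frac{|J|}{N^2}\,\Psi_0(\epsilon N/2)>n .$$

The only supergradient is $\omega^1_s$, so $\omega^1\notin\mathcal A$.

• The map $\omega\mapsto\tilde\omega$, where $\tilde\omega(s,t):=-\omega(t,s)$, is an isometry of $\mathcal S$ onto itself. By Baire's theorem, there is $\omega$ such that neither $\omega$ nor $\tilde\omega$ belongs to any $\mathcal A(I,J,n)$.

On $C:=[-1,1]\times[0,1]$, define

$$f(\xi,\tau):=\max_{0\le s\le1}\big[\omega(s,\tau)-\tau-s\xi\big],\qquad F:=(\xi+f,\ f),\qquad G:=\tau .$$

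The function $f$ is convex and continuous. For $0<s<1$,

$$\langle\lambda^s,F\rangle=s\xi+f(\xi,\tau)\ge\omega(s,\tau)-\tau,$$

with equality when $\xi$ is a supergradient of $\omega(\cdot,\tau)$ at $s$. Such a $\xi$ exists in $[-1,1]$. The right-hand side is nonincreasing in $\tau$. Therefore $v(\lambda^s,z)=\omega(s,z)-z$ for $s,z\in(0,1)$.

Suppose that a selection $\eta$ as in (i) exists. By Lemma 2.1, $g:=\eta_1-\eta_2$ selects supergradients of $\omega(\cdot,z)$ at $s$, and $|g'|\le2|\eta'|$. So $\omega$ belongs to some $\mathcal A(I,J,n)$, a contradiction.

Suppose that a selection $\nu$ as in (ii) exists. By Lemma 2.2(i), $\nu(s)-1$ is a supergradient of $\tilde\omega(\cdot,s)$ at $z$. So $\tilde\omega$ belongs to some $\mathcal A(I,J,n)$, again a contradiction. ∎

Taking $\Psi(r)=r^2\log(e+r)$, we obtain a single problem for which the paths in Theorem 4.2 with $0<z<1$ fail to belong to $W^{1,q}$ for every $q>2$.

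Our multipliers are indexed by weights. One might instead try to attach a multiplier continuously to each weakly minimal point, without asking it to be a derivative. This is impossible in general.

**Proposition 5.3.** *There is a convex problem with $C=\mathbb R^2$, $K=\mathbb R^2_+$, $S=\mathbb R_+$, $F$ Lipschitz and $G$ linear, such that for every $z\in\mathbb R$ Slater's condition holds, but no selection of weakly positive multipliers is continuous on any nondegenerate arc of the weakly minimal set.*

*Proof.* Let $a_k=0$ for even $k$ and $a_k=1$ for odd $k$. Choose numbers $b_k$, linearly independent over $\mathbb Q$, with $|b_k|\le k$ and with both $(b_{2k})$ and $(b_{2k+1})$ dense in $\mathbb R$. Put

$$f(\xi,\tau):=-\frac\xi2-\tau+\sum_{k\ge1}2^{-k-2}\,|\xi-a_k\tau-b_k|,\qquad F:=(\xi+f,\ f),\qquad G:=\tau .$$

Both objectives decrease strictly in $\tau$. In $\xi$, the first increases strictly and the second decreases strictly. So the weakly minimal set of $(\mathrm{VOP}_z)$ is the curve $\xi\mapsto F(\xi,z)$.

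Let $T=(T_1,T_2)^\top$ be a weakly positive multiplier at $\bar y=F(\xi,z)$. By (2.2), the convex set $\{y'+T(z'-z)-\bar y:(y',z')\in D\}$ misses $-\operatorname{int}K$. Separation gives $\lambda=(s,1-s)$ such that $(\xi,z)$ minimizes

$$(\xi',\tau)\mapsto s\xi'+f(\xi',\tau)+\langle\lambda,T\rangle\tau .$$

If $\xi$ differs from all the points $\xi_k:=a_kz+b_k$, then $f$ is differentiable at $(\xi,z)$. Hence $s=-f_\xi$ and

$$T_2-(T_1-T_2)\,f_\xi(\xi,z)=-f_\tau(\xi,z).\tag{5.1}$$

By linear independence, at most one pair of the points $\xi_k$ coincides. Across any other $\xi_k$, the derivative $f_\xi$ jumps by $2^{-k-1}$ and $f_\tau$ jumps by $-a_k2^{-k-1}$.

If $T$ depended continuously on $\xi$ in an open interval, (5.1) would give $T_1-T_2=-a_k$ at each such $\xi_k$ in that interval. Then $T_1-T_2$ would take each of the values $0$ and $-1$ on a dense subset, which contradicts continuity. ∎
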